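# Non-Attainment in Linear Bilevel Problems with Rotations Is Generically Irreparable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bilevel problem with rotations, the leader's decision enters the constraint matrix of the follower's linear program, and the optimal value need not be attained. Daniilidis, Salas, Schmidt, and Svensson found an example in which non-attainment survives small $\mathcal C^1$ changes of the leader's objective and of one follower constraint. We call a problem *completely irreparable* if it stays feasible and unsolvable under all small Lipschitz perturbations of the objectives and constraints of both players. The follower's problem remains a linear program, and the variables range over a fixed box. We prove that, for polynomial data and for almost every linear tilt of the leader's objective and constant shift of the other data, a feasible problem without a solution is completely irreparable. The example above is completely irreparable too. For every leader dimension $p\ge2$, we give an affine example for which no nearby problem has even a local solution. Both the dimension and the norm are sharp: every feasible problem with Lipschitz data can be repaired by small constants if $p=1$, and by perturbations that are small in any Hölder norm of exponent below one for all $p$.

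2020 *Mathematics Subject Classification.* Primary 90C31, 90C26; Secondary 90C05, 14P10, 49J53.

*Key words and phrases.* Bilevel optimization, parametric constraint matrices, non-attainment, genericity, semi-algebraic geometry, counterfactual explanations.

## 1. Introduction

A bilevel problem asks a leader to optimize while anticipating the optimal reaction of a follower. Suppose that the follower solves a linear program. If the leader only moves its right-hand side, the graph of the reaction map is closed and solutions exist under mild assumptions. This fails once the leader also changes the constraint matrix, as happens when one computes counterfactual explanations for linear programs (Kurtz et al. 2026; Lefebvre and Schmidt 2026).

We consider problems of the form

$$
\begin{aligned}
\min_{(x,y)\in B}\quad & F(x,y)\\
\text{s.t.}\quad & G(x,y)\le 0,\\
& y\in S(x):=\operatorname*{argmin}_{y'}\{e(x)^\top y' : A(x)y'\le b(x)\},
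\end{aligned}\tag{1}
$$

where $x\in\mathbb R^p$, $y\in\mathbb R^q$, and $B$ is a fixed box. For affine $F,G$ and constant $b,e$, these are the *linear bilevel problems with rotations* of Daniilidis et al. (2026). Those authors call a problem *irreparable*, relative to a space of perturbations, if no sufficiently small perturbation has a solution. Their main example is

$$
\begin{aligned}
\min_{x,y}\quad & x_1+x_2+4y_1\\
\text{s.t.}\quad & -1\le x_1\le 1,\quad \tfrac12\le x_2\le \tfrac32,\\
& y\in\operatorname*{argmax}_{y'}\{y_1' : 0\le y_1',y_2'\le 1,\ \ x_2y_2'-x_1y_1'\ge 1\}.
\end{aligned}\tag{2}
$$

Their Theorem 4.6 shows that (2) is irreparable under three simultaneous changes:

- a $\mathcal C^1$-small function of $x$ is added to the leader's objective;
- $\mathcal C^1$-small functions are added to the two coefficients of the last follower constraint;
- this constraint is relaxed by a small constant.

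All other data stay fixed. Their Remark 4.7 leaves open the perturbation of the leader's constraints, of the follower's objective, and of the right-hand side by functions of $x$. They also point out that their results do not establish genericity in a space of problem data.

For nonlinear followers, Jongen and Shikhman (2012) and Dorsch et al. (2013) describe the generic bilevel feasible set when $p=1$, and discuss its non-closedness and the difficulties that arise for $p\ge2$. Bouza Allende and Still (2013) study the Karush–Kuhn–Tucker and Fritz John reformulations from a generic viewpoint. Jiang et al. (2026) show that the failure of lower-level regularity at some leader decision can persist under perturbation. Closest to our method is the work of Drusvyatskiy et al. (2016), who prove generic identification of active manifolds for lower semicontinuous semi-algebraic problems. We adapt their dimension count to feasible sets that are not closed and to perturbations that are merely Lipschitz.

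We allow *all* of $F,G,A,b,e$ to be perturbed in the Lipschitz norm. If feasibility and non-attainment both persist, we call the problem *completely irreparable*. Our contributions are as follows.

(i) **Generic non-attainment is irreparable** (Theorem 3.1). Take any polynomial data, add a linear function to $F$, and add constants to $G,A,b,e$. Outside a lower-dimensional set of such choices, a feasible problem is either completely irreparable, or solvable together with all nearby problems. The unique minimizer of an explicit closed relaxation decides which case occurs.

(ii) **Completely irreparable problems exist** (Section 4). Problem (2) is one of them, which settles the three extensions left open by Daniilidis et al. (2026). For all $p\ge2$ and $q\ge1$, we also give an affine example for which no nearby problem has a *local* solution. Unlike the tolerance $1/4$ obtained for the restricted perturbations of (2), our tolerances are not computed explicitly.

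(iii) **The dimension and the norm are sharp** (Section 2). No problem with $p=1$ is completely irreparable. For any $p$, every feasible problem with Lipschitz data can be repaired by a perturbation that is arbitrarily small in a given Hölder norm of exponent $\theta<1$.

Section 5 transfers (i) and (ii) to counterfactual explanations with a Euclidean distance objective, and Section 6 concludes.

## 2. Existence of Solutions after a Small Perturbation

Let $B=X_0\times Y_0$, where $X_0\subset\mathbb R^p$ and $Y_0\subset\mathbb R^q$ are compact boxes with non-empty interior. An *instance* is a tuple $\pi=(F,G,A,b,e)$ of Lipschitz maps

$$
F:B\to\mathbb R,\quad G:B\to\mathbb R^\ell,\quad A:X_0\to\mathbb R^{m\times q},\quad b:X_0\to\mathbb R^m,\quad e:X_0\to\mathbb R^q .
$$

It is *affine* or *polynomial* if all its entries are. The box is an a priori bound for the leader and is not seen by the follower. In the examples of Section 4 it is never active.

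We write $|\cdot|$ for the Euclidean norm. For a scalar function we set

$$
\|f\|:=\max\{\sup|f|,\ \operatorname{Lip}f\},
$$

and for a tuple we take the maximum over its scalar entries. On $\mathcal C^1$ functions this norm is equivalent to the $\mathcal C^1$ norm. Solutions and local solutions of (1) are understood with respect to the pair $(x,y)$, and $\gamma$ denotes the infimum in (1).

**Definition 2.1.** An instance $\pi$ is *completely irreparable* if there is $\varepsilon>0$ such that every instance $\tilde\pi$ with $\|\tilde\pi-\pi\|\le\varepsilon$ is feasible and has no solution. It is *stably solvable* if there is $\varepsilon>0$ such that every such $\tilde\pi$ has a solution.

### 2.1. The Closed Relaxation

For constant data $(A,b,e)$, let $K(A,b):=\{y:Ay\le b\}$, and let $S(A,b,e)$ be the set of minimizers of $e^\top y$ over $K(A,b)$. Slater's condition means that $Ay<b$ for some $y$. Define

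$$
\bar S(A,b,e):=\begin{cases}S(A,b,e)&\text{if Slater's condition holds},\\ K(A,b)&\text{otherwise.}\end{cases}
$$

We write $K(x)$ and $\bar S(x)$ when the data are evaluated at $x$. The *closed relaxation* of (1) is obtained by replacing $S(x)$ with $\bar S(x)$. As the next proof shows, it is the classical Fritz John relaxation. Finally, let

$$
Z:=\{(A,b):\ \text{some set of at most } q \text{ rows of } [A\ \ b] \text{ is linearly dependent}\}.
$$

**Lemma 2.2.**

(i) *The graph of $\bar S$ is the closure of the graph of $S$. More precisely, if $y\in\bar S(A,b,e)$, then $y\in S(A',b',e)$ for some $(A',b')$ arbitrarily close to $(A,b)$.*

(ii) *If $\bar S(A,b,e)\ne S(A,b,e)$, then $K(A,b)$ has no Slater point and has more than one element, and $(A,b)\in Z$. The algebraic set $Z$ has codimension at least two.*

*Proof.* (i) For $y\in K(A,b)$, consider the conditions

$$
(\mu,\lambda)\ge0,\qquad(\mu,\lambda)\neq0,\qquad \mu e+A^\top\lambda=0,\qquad\lambda^\top(b-Ay)=0. \tag{3}
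$$

They can be met with $\mu>0$ if and only if $y\in S(A,b,e)$. By the theorem of the alternative, they can be met with $\mu=0$ if and only if Slater's condition fails. Thus $y\in K(A,b)$ and (3) together describe $\bar S$. Normalizing the multipliers shows that the graph of $\bar S$ is closed.

If (3) holds with $\mu=0$, put

$$
A_\tau:=A-\tau\frac{\lambda e^\top}{|\lambda|^2},\qquad b_\tau:=b-\tau\frac{(e^\top y)\lambda}{|\lambda|^2}\qquad(\tau>0).
$$

Then $b_\tau-A_\tau y=b-Ay$ and $\tau e+A_\tau^\top\lambda=0$. Hence $y\in S(A_\tau,b_\tau,e)$.

(ii) The first two assertions follow from the definition of $\bar S$. Since $K(A,b)$ is non-empty and has no Slater point, there is $\lambda\ge0$, $\lambda\neq0$, with $\lambda^\top[A\ \ b]=0$. Choose one with minimal support $J$. Every $y\in K(A,b)$ satisfies $A_Jy=b_J$. As there are two such points, $\operatorname{rank}A_J\le q-1$.

Suppose that $\ker A_J^\top$ contains a vector $\lambda'$ independent of $\lambda_J$. Then $b_J^\top\lambda'=0$, and a suitable vector $\lambda_J+\tau\lambda'$ contradicts the minimality of $J$. Therefore $|J|=\operatorname{rank}A_J+1\le q$, and $(A,b)\in Z$.

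Finally, for $j\le q$, the $j\times(q+1)$ matrices of rank less than $j$ have codimension $q+2-j\ge2$. ∎

### 2.2. Repair for a Scalar Leader

**Theorem 2.3.** *Suppose that $x\mapsto(A(x),b(x))$ takes its values on a Lipschitz curve, which is always the case if $p=1$.*

(i) *For almost every constant pair $(A_0,b_0)$, the instance $(F,G,A+A_0,b+b_0,e)$ has a compact feasible set for every choice of $F,G,e$.*

(ii) *If $\pi$ is feasible, then one obtains an instance with a solution by adding suitable, arbitrarily small constants to $G,A,b,e$. In particular, $\pi$ is not completely irreparable.*

*Proof.* (i) Let $D$ parameterize the curve. By Lemma 2.2(ii), the set $\{\zeta-D(\tau):\zeta\in Z,\ \tau\in\operatorname{dom}D\}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{m(q+1)-1}$. It is therefore a null set. For $(A_0,b_0)$ outside it, the shifted data avoid $Z$, so $S(x)=\bar S(x)$ for all $x$. The feasible set is then compact by Lemma 2.2(i).

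(ii) Let $(\bar x,\bar y)$ be feasible. We may assume that $\bar y\in\operatorname{int}Y_0$. Indeed, for a nearby interior point $y'$, adding $A(\bar x)(y'-\bar y)$ to $b$ and $G(\bar x,\bar y)-G(\bar x,y')$ to $G$ makes $(\bar x,y')$ feasible.

By Carathéodory's theorem, $e(\bar x)=-A_I(\bar x)^\top\lambda$ for some $\lambda\ge0$ and some, possibly empty, set $I$ of active constraints with linearly independent rows. Add a small $\delta>0$ to each $b_i$ with $i\notin I$, and subtract $\delta$ from each entry of $G$.

For every sufficiently small $(A_0,b_0)$, the system

$$
(A(\bar x)+A_0)_I\,y=(b(\bar x)+b_0)_I
$$

has a solution close to $\bar y$. This solution lies in $Y_0$ and satisfies all the remaining constraints of both players. It is optimal for the follower's cost $e(\bar x)-(A_0)_I^\top\lambda$. So the shifted instance is feasible, and we conclude by choosing $(A_0,b_0)$ as in (i). ∎

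There is no conflict with the irreparable examples with $p=1$ in Daniilidis et al. (2026), since there the right-hand side is kept fixed.

### 2.3. Repair in Hölder Norms

Daniilidis et al. (2026, Section 4.3) repair one of their examples by adding a small bump to the objective, a device familiar from variational principles (Deville et al. 1993). If one first freezes the data near an almost optimal point, a bump repairs every instance.

**Theorem 2.4.** *Let $\pi$ be a feasible instance. There is $C>0$ such that, for every $r>0$, some instance $\pi_r$ has a solution and satisfies*

$$
\sup|\pi_r-\pi|\le Cr,\qquad\operatorname{Lip}(\pi_r-\pi)\le C
$$

*in each entry. Consequently, $\pi_r\to\pi$ in $\mathcal C^{0,\theta}$ as $r\to0$, for every $\theta<1$.*

*Proof.* For fixed $x$, the set of $y$ such that $(x,y)$ is feasible is compact. Hence we can choose a feasible $(\bar x,\bar y)$ such that $\bar v:=F(\bar x,\bar y)<\gamma+r$ and $\bar y$ is the best feasible response to $\bar x$.

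Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Set

$$
\phi(x):=\bar x+\chi\Big(\frac{|x-\bar x|}{r}\Big)(x-\bar x),\qquad
\rho(x):=-r+r\chi\Big(\frac{2|x-\bar x|}{r}\Big).
$$

Then $\phi(X_0)\subseteq X_0$, $|\phi(x)-x|\le2r$, and $|\rho|\le r$. The Lipschitz constants of $\phi$ and $\rho$ are bounded independently of $r$. Obtain $\pi_r$ by replacing $x$ with $\phi(x)$ in all the data and adding $\rho$ to the objective. The two bounds follow. Since $\min\{r,d\}\le r^{1-\theta}d^\theta$ for $d\ge0$, they imply Hölder convergence.

A point $(x,y)\in B$ is feasible for $\pi_r$ if and only if $(\phi(x),y)$ is feasible for $\pi$. If $|x-\bar x|\le r$, then $\phi(x)=\bar x$ and the new objective is at least $\bar v-r$. Otherwise $\rho(x)=0$ and the new objective is at least $\gamma>\bar v-r$. The value $\bar v-r$ is attained at $(\bar x,\bar y)$. ∎

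## 3. The Structure of Non-Attainment

Put $n:=p+q$, and let $k$ be the number of scalar entries of $(G,A,b,e)$. Given an instance $\pi_0$ and $(c,t)\in\mathbb R^n\times\mathbb R^k$, let $\pi_{c,t}$ be the instance obtained by adding $c^\top(x,y)$ to $F$ and the constant vector $t$ to $(G,A,b,e)$. The following is our main result.

**Theorem 3.1.** *For every polynomial instance $\pi_0$, there is a semi-algebraic set $E\subset\mathbb R^{n+k}$ of dimension less than $n+k$ with the following property. Let $(c,t)\notin E$ and $\pi:=\pi_{c,t}$. If $\pi$ is infeasible, then so are all nearby instances. If $\pi$ is feasible with infimum $\gamma$, then its closed relaxation has a unique minimizer $(x^*,y^*)$, whose value is $\gamma$, and:*

(a) *If $y^*\in S(x^*)$, then $\pi$ is stably solvable.*

(b) *If $y^*\notin S(x^*)$, then $\pi$ is completely irreparable. Moreover, for some $\eta>0$, no instance within distance $\eta$ of $\pi$ has a local solution of value at most $\gamma+\eta$.*

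The exceptional set cannot be dropped. By Theorem 2.3, any feasible problem with $p=1$ and no solution, such as Example 2.5 of Daniilidis et al. (2026), falls under neither (a) nor (b).

We deduce the theorem from a statement about arbitrary semi-algebraic constraints. Let $B\subset\mathbb R^n$ be a compact box, and let $\Gamma\subseteq B\times\mathbb R^k$ be semi-algebraic, with closure $\bar\Gamma$. For a Lipschitz pair $(f,H):B\to\mathbb R\times\mathbb R^k$, consider

$$
Q(f,H):\ \ \min\{f(z):(z,H(z))\in\Gamma\},\qquad\quad
\bar Q(f,H):\ \ \min\{f(z):(z,H(z))\in\bar\Gamma\}.
$$

**Proposition 3.2.** *Let $(f_0,H_0)$ be polynomial. For all $(c,t)$ outside a semi-algebraic set of dimension less than $n+k$, the pair $f(z):=f_0(z)+c^\top z$, $H:=H_0+t$ has the following properties. If $Q(f,H)$ is infeasible, then so is $Q(\tilde f,\tilde H)$ for all nearby Lipschitz pairs. Otherwise, $\bar Q(f,H)$ has a unique minimizer $z^*$, one has $f(z^*)=\gamma:=\inf Q(f,H)$, and:*

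(a) *If $(z^*,H(z^*))\in\Gamma$, then $Q(\tilde f,\tilde H)$ has a solution for all nearby pairs.*

(b) *If not, there is $\eta>0$ such that, for all nearby pairs, $\inf Q(\tilde f,\tilde H)<\gamma+\eta$ and $Q(\tilde f,\tilde H)$ has no local solution of value at most $\gamma+\eta$.*

We use the following facts; see Bochnak et al. (1998, Section 2.8 and Chapter 9).

- **Dimension.** A non-empty semi-algebraic set $M$ satisfies $\dim(\bar M\setminus M)<\dim M$. Semi-algebraic maps do not increase dimension. A semi-algebraic null set in $\mathbb R^N$ has dimension less than $N$.
- **Stratification.** The set $\bar\Gamma$ has a finite partition into semi-algebraic $\mathcal C^\infty$ submanifolds, called strata, such that $\Gamma$ is a union of strata and Whitney's condition (a) holds. In terms of normal spaces, this condition reads as follows: if $\omega_j\to\omega\in\bar\Gamma$, all $\omega_j$ lie in one stratum $W$, and vectors $\nu_j$ normal to $W$ at $\omega_j$ converge to $\nu$, then $\nu$ is normal at $\omega$ to the stratum containing $\omega$.
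- **Hardt triviality.** For semi-algebraic $M\subseteq M'\subseteq\mathbb R^k\times\mathbb R^n$, there is a finite semi-algebraic partition of $\mathbb R^k$ such that, over each piece $T$, the pair $(M',M)$ is homeomorphic to the product of $T$ with a pair of fibers, compatibly with the projection to $T$.

We also use the multiplier rule of Clarke (1983, Theorem 6.1.1). If $\bar z$ locally minimizes $\varphi_0$ subject to $\varphi=0$, where both maps are locally Lipschitz, then $0\in\partial(\alpha\varphi_0+\beta^\top\varphi)(\bar z)$ for some $(\alpha,\beta)\ne0$ with $\alpha\ge0$. Here $\partial$ is the Clarke subdifferential.

*Proof of Proposition 3.2.* Fix a stratification as above. We write points as $\omega=(z,h)$ and normal vectors as $\nu=(\nu',\nu'')\in\mathbb R^n\times\mathbb R^k$. The normal bundle

$$
NW:=\{(\omega,\nu):\omega\in W,\ \nu\perp T_\omega W\}
$$

of a stratum $W$ is semi-algebraic and has dimension $n+k$. Define

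$$
\Lambda(\omega,\nu):=\big(-\nabla f_0(z)-\nu'-DH_0(z)^\top\nu'',\ \ h-H_0(z)\big).
$$

**Claim 1:** *Outside a semi-algebraic set of dimension less than $n+k$, the parameter $(c,t)$ satisfies the following conditions.*

- (G1) For each stratum $W$, the vector $t$ is a regular value of $W\ni(z,h)\mapsto h-H_0(z)$. Equivalently, at a point $(z,H(z))\in W$, no nonzero normal vector satisfies $\nu'+DH(z)^\top\nu''=0$.
- (G2) For each stratum $W$, one has $(c,t)\notin\Lambda(\overline{NW}\setminus NW)$.
- (G3) The feasible set of $Q(f,H)$ is dense in that of $\bar Q(f,H)$.
- (G4) The problem $\bar Q(f,H)$ has at most one minimizer.

Each condition is semi-algebraic in $(c,t)$, so it suffices to show that it holds almost everywhere. For (G1) this is Sard's theorem. For (G2) it follows from $\dim(\overline{NW}\setminus NW)<n+k$. This is the dimension count behind generic strict complementarity in Drusvyatskiy et al. (2016), and behind nondegenerate covectors in stratified Morse theory (Goresky and MacPherson 1988).

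For (G3), apply Hardt triviality to $M:=\{(t,z):(z,H_0(z)+t)\in\Gamma\}$ and its closure, which is obtained by replacing $\Gamma$ with $\bar\Gamma$. Over the interior of a piece $T$, the set $M$ is dense in $\bar M$. By the product structure, the same is true in each fiber over this interior. Almost every $t$ is interior to its piece.

For (G4), fix $t$ such that $\bar Q$ is feasible. Its optimal value is a finite concave function of $c$, and every minimizer is a supergradient of this function. The minimizer is therefore unique at every point of differentiability. Fubini's theorem completes the proof of the claim.

From now on, assume (G1)–(G4). If $Q(f,H)$ is infeasible, then so is $\bar Q(f,H)$, by (G3). The compact graph of $H$ then has positive distance from $\bar\Gamma$, and all nearby problems are infeasible.

Otherwise, compactness, (G3), and (G4) give the unique minimizer $z^*$ and the equality $f(z^*)=\gamma$. Put $\omega^*:=(z^*,H(z^*))$. Consider any sequence of Lipschitz pairs with

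$$
\varepsilon_j:=\|(f_j,H_j)-(f,H)\|\to0 .
$$

**Claim 2:** *The problem $Q(f_j,H_j)$ is feasible for large $j$, and $\limsup_j\inf Q(f_j,H_j)\le\gamma$.*

Let $z$ be feasible for $Q(f,H)$, and let $W\subseteq\Gamma$ be the stratum containing $(z,H(z))$. By (G1), the map $(z,h)\mapsto h-H_0(z)$ is a submersion on $W$ at this point. It therefore has a continuous section over a closed ball $U$ centered at $t$:

$$
\tau\mapsto\big(\zeta(\tau),\,H_0(\zeta(\tau))+\tau\big)\in W,\qquad \zeta(t)=z .
$$

For large $j$, the continuous map $\tau\mapsto t+(H_j-H)(\zeta(\tau))$ sends $U$ into itself. By Brouwer's theorem it has a fixed point $\tau_j$, and $\tau_j\to t$.

The fixed-point equation says that $H_j(\zeta(\tau_j))=H_0(\zeta(\tau_j))+\tau_j$. Thus $\zeta(\tau_j)$ is feasible for $Q(f_j,H_j)$, and $f_j(\zeta(\tau_j))\to f(z)$. Since $z$ was arbitrary, the claim follows.

**Claim 3:** *Let $z_j$ be a local solution of $Q(f_j,H_j)$ or of $\bar Q(f_j,H_j)$, with $\limsup_j f_j(z_j)\le\gamma$. Then, for large $j$, the point $\omega_j:=(z_j,H_j(z_j))$ lies in the same stratum as $\omega^*$.*

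Every cluster point of $(z_j)$ is feasible for $\bar Q(f,H)$ and has value at most $\gamma$. Hence $z_j\to z^*$ and $\omega_j\to\omega^*$. Since there are finitely many strata, it suffices to show that a stratum $W$ containing a subsequence of $(\omega_j)$ contains $\omega^*$. We pass to this subsequence.

If $z_j$ is a local solution of $Q(f_j,H_j)$, then $W\subseteq\Gamma$. In either case, therefore, $\omega_j$ locally minimizes $f_j(z)$ subject to $H_j(z)-h=0$ and $(z,h)\in W$. Extend each entry of $(f_j-f,H_j-H)$ to an $\varepsilon_j$-Lipschitz function on $\mathbb R^n$. Describe $W$ near $\omega_j$ by smooth equations with independent gradients, and apply the multiplier rule.

The equations of $W$ contribute a vector $\nu_j$ normal to $W$ at $\omega_j$. The $h$-component of the rule shows that the multiplier of $H_j(z)-h=0$ equals $\nu_j''$. In particular $(\alpha_j,\nu_j)\neq0$, and we normalize so that $\alpha_j+|\nu_j|=1$. The $z$-component gives

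$$
\big|\alpha_j\nabla f(z_j)+\nu_j'+DH(z_j)^\top\nu_j''\big|\le(1+k)\,\varepsilon_j .
$$

Along a further subsequence, $(\alpha_j,\nu_j)\to(\alpha,\nu)\neq0$, and

$$
\alpha\nabla f(z^*)+\nu'+DH(z^*)^\top\nu''=0,\qquad(\omega^*,\nu)\in\overline{NW}. \tag{4}
$$

By Whitney's condition (a), $\nu$ is normal to the stratum of $\omega^*$. So (G1) excludes $\alpha=0$. Dividing (4) by $\alpha$ yields

$$
(c,t)=\Lambda(\omega^*,\nu/\alpha),\qquad(\omega^*,\nu/\alpha)\in\overline{NW}.
$$

By (G2), $(\omega^*,\nu/\alpha)\in NW$. Hence $\omega^*\in W$, which proves the claim.

**Conclusion.** Suppose that $\omega^*\in\Gamma$. By Claim 2 and compactness, for large $j$ the problem $\bar Q(f_j,H_j)$ has a minimizer $z_j$, and $\limsup_jf_j(z_j)\le\gamma$. By Claim 3, $\omega_j$ eventually lies in the stratum of $\omega^*$, which is contained in $\Gamma$. Thus $z_j$ solves $Q(f_j,H_j)$. Since the sequence $(f_j,H_j)$ was arbitrary, (a) holds.

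Suppose that $\omega^*\notin\Gamma$. Its stratum is then disjoint from $\Gamma$. By Claim 3, there is $\eta>0$ such that no pair within distance $\eta$ of $(f,H)$ has a local solution of $Q$ of value at most $\gamma+\eta$. By Claim 2, the infimum of $Q$ is less than $\gamma+\eta$ for all sufficiently close pairs. This proves (b). ∎

*Proof of Theorem 3.1.* Apply Proposition 3.2 with $z=(x,y)$, $f=F$, $H=(G,A,b,e)$, and

$$
\Gamma:=\{(x,y,g,A,b,e):(x,y)\in B,\ g\le0,\ y\in S(A,b,e)\}.
$$

This set is semi-algebraic. By Lemma 2.2(i), its closure is obtained by replacing $S$ with $\bar S$. So $Q$ is problem (1) and $\bar Q$ is its closed relaxation. In case (b), a solution of a nearby instance would be a local solution of value less than $\gamma+\eta$, so none exists. ∎

**Corollary 3.3.** *Fix $B$, $m$, and $\ell$. Call an instance exceptional if it is feasible, has no solution, and is not completely irreparable.*

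(i) *The exceptional affine instances form a null set in the finite-dimensional space of affine instances.*

(ii) *For every integer $r\ge1$, the exceptional instances are nowhere dense in the space of $\mathcal C^r$ instances.*

*Proof.* (i) The set in question is measurable, because feasibility and solvability are semi-algebraic conditions and complete irreparability is an open one. Apply Theorem 3.1 and Fubini's theorem along the subspace of parameters $(c,t)$.

(ii) Consider the instances that are stably solvable, completely irreparable, or infeasible together with a neighborhood. They form a $\mathcal C^r$-open set that contains no exceptional instance. This set is dense by Theorem 3.1 and the density of polynomials in $\mathcal C^r$. ∎

## 4. Completely Irreparable Counterexamples

We now show that case (b) of Theorem 3.1 occurs whenever $p\ge2$. The mechanism is the one found by Daniilidis et al. (2026) in (2): the follower's feasible set collapses at the boundary of its domain. The new step is a change of variables that moves all perturbations of the follower into the leader's data.

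Throughout this section, $B=[-3,3]^{p+q}$, and $\tilde\pi$ is an instance within distance $\varepsilon$ of the example under consideration. We write $O(\varepsilon)$ for a function whose norm $\|\cdot\|$ is at most $C\varepsilon$, where $C$ denotes constants depending only on $p$ and $q$. We always take $\varepsilon$ small enough in terms of $p$ and $q$.

The class $O(\varepsilon)$ is stable under sums, under products with fixed Lipschitz functions, and under composition with uniformly Lipschitz maps. The inverse of a matrix function $I+O(\varepsilon)$ is $I+O(\varepsilon)$. If $\Psi=\Psi_0+O(\varepsilon)$ for a fixed Lipschitz map $\Psi_0$ on a compact set, and $f$ is a fixed polynomial, then $f\circ\Psi=f\circ\Psi_0+O(\varepsilon)$.

### 4.1. A Normal Form for the Follower

Let $p\ge2$. For $q\ge2$, put $y^\circ:=(0,1,0,\dots,0)$ and consider the follower's problem

$$
\begin{aligned}
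\max_y\quad& y_1-y_2-\dots-y_q\\
\text{s.t.}\quad& y\ge y^\circ,\quad y_1\le1,\\
& x_1y_1+(4-x_2)y_2+y_3+\dots+y_q\le4 .
\end{aligned}\tag{5}
$$

Its cost and right-hand side are constant, so the leader only rotates one constraint. For $q=1$, we put $y^\circ:=0$ and replace the last constraint by $x_1y_1\le x_2$.

The model for the graph of the reaction map is

$$
\mathcal M:=\big\{(\xi,\sigma)\in\mathbb R^p\times[0,1]:\ \sigma=\max\{\sigma'\in[0,1]:\xi_1\sigma'\le\xi_2\}\big\}.
$$

Explicitly,

$$
\mathcal M=\{\xi_2\ge\xi_1,\ \sigma=1\}\ \cup\ \{\xi_1>0,\ \xi_2=\sigma\xi_1,\ 0\le\sigma\le1\}.
$$

Let $D:=[-\frac52,\frac52]^p\times[0,1]$ and $\Psi_0(\xi,\sigma):=\big(\xi,\ y^\circ+(\sigma,0,\dots,0)\big)$.

**Lemma 4.1.** *Let $\tilde S$ be the reaction map of an $\varepsilon$-perturbation of (5). For small $\varepsilon$, each $\tilde S(x)$ has at most one element, and there is a map $\Psi=\Psi_0+O(\varepsilon)$ from $D$ into $\operatorname{int}B$ such that*

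$$
\operatorname{gph}\tilde S\cap\big([-\tfrac94,\tfrac94]^p\times\mathbb R^q\big)\ \subseteq\ \Psi(\mathcal M\cap D)\ \subseteq\ \operatorname{gph}\tilde S .
$$

*Proof.* Use the slacks of the $q$ perturbed lower bounds as new variables:

$$
s=L(x)y-l(x),\qquad L=I+O(\varepsilon),\quad l=y^\circ+O(\varepsilon).
$$

After rescaling $s_1$ and the perturbed upper bound by factors $1+O(\varepsilon)$, the follower's problem becomes

$$
\max_s\Big\{\kappa(x)^\top s:\ s\ge0,\ \ s_1+\sum_{j\ge2}a_j(x)s_j\le1,\ \ u(x)^\top s\le w(x)\Big\}.
$$

Up to $O(\varepsilon)$, its data are

$$
\kappa=(1,-1,\dots,-1),\qquad a_j=0,\qquad u=(x_1,\,4-x_2,\,1,\dots,1),\qquad w=x_2 .
$$

In particular, on $X_0$ we have $|u_1|\le4$ and $0<\kappa_1\le2$, and for $j\ge2$ we have $u_j\ge\frac12$ and $\kappa_j\le-\frac12$.

Let $s$ be feasible with $\delta:=\sum_{j\ge2}s_j>0$, and put $s':=(\min\{s_1,1\},0,\dots,0)$. Then $0\le s_1-s_1'\le C\varepsilon\delta$, so

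$$
u^\top s'\le u^\top s-\tfrac12\delta+4C\varepsilon\delta\le w,\qquad
\kappa^\top s'\ge\kappa^\top s+\tfrac12\delta-2C\varepsilon\delta>\kappa^\top s .
$$

Thus $s'$ is feasible and strictly better than $s$. It follows that $s$ is optimal if and only if $s=(\sigma,0,\dots,0)$ and $(\Xi(x),\sigma)\in\mathcal M$, where

$$
\Xi(x):=(u_1(x),w(x),x_3,\dots,x_p)=x+O(\varepsilon).
$$

Extend $\Xi-\mathrm{id}$ to $\mathbb R^p$ by composing it with the projection onto $X_0$. By the contraction principle, $\Xi$ is then a bijection of $\mathbb R^p$, and $\Xi^{-1}=\mathrm{id}+O(\varepsilon)$. The required map is

$$
\Psi(\xi,\sigma):=\Big(x,\ L(x)^{-1}\big((\sigma,0,\dots,0)+l(x)\big)\Big),\qquad x=\Xi^{-1}(\xi).\qquad∎
$$

### 4.2. An Irreparable Example without Local Solutions

Consider the affine instance

$$
\begin{aligned}
\min_{x,y}\quad& x_1-2x_2+7y_1\\
\text{s.t.}\quad& g_1:=4x_2-3x_1-1\le0,\quad g_2:=x_1-2\le0,\quad g_3:=-x_2-1\le0,\\
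& \pm x_j-1\le0\quad(j\ge3),\\
& y\text{ solves (5)}.
\end{aligned}\tag{6}
$$

The leader's constraints confine $x$ to $[-2,2]^p$. The infimum is $0$. It is approached along $x=(\tau,0,\dots,0)$, $y=y^\circ$ as $\tau\downarrow0$, but at $x=0$ the follower jumps to $y_1=1$.

**Theorem 4.2.** *For all $p\ge2$ and $q\ge1$, there is $\varepsilon>0$ such that every instance within distance $\varepsilon$ of (6) is feasible and has no local solution. In particular, (6) is completely irreparable.*

*Proof.* Take $\Psi$ from Lemma 4.1. We have

$$
\tilde F\circ\Psi=F\circ\Psi_0+O(\varepsilon),\qquad\tilde G\circ\Psi=G\circ\Psi_0+O(\varepsilon).
$$

We call $F\circ\Psi_0$ and the entries of $G\circ\Psi_0$ the nominal objective and the nominal constraints. At $\xi=(1,0,\dots,0)$, $\sigma=0$, all nominal constraints are at most $-1$. Hence $\tilde\pi$ is feasible.

Any feasible point has $x\in[-\frac94,\frac94]^p$. So it equals $\Psi(\xi,\sigma)$, where $(\xi,\sigma)\in\mathcal M$, the point $\xi$ is interior to $[-\frac52,\frac52]^p$, and all nominal constraints are at most $C\varepsilon$. It suffices to find a smooth curve $(\xi(\tau),\sigma(\tau))$ in $\mathcal M$, starting at $(\xi,\sigma)$ and with speed bounded in terms of $p$, that has the following property at $\tau=0$:

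> (∗) The nominal objective has derivative at most $-\frac14$, and each nominal constraint has value at most $-\frac14$ or derivative at most $-\frac14$.

Indeed, the $O(\varepsilon)$ terms are bounded by $C\varepsilon$ and vary by at most $C\varepsilon\tau$ along the curve. Hence, for small $\tau>0$, the point $\Psi(\xi(\tau),\sigma(\tau))$ is feasible and strictly better than $\Psi(\xi,\sigma)$.

For $j\ge3$, we always take $\xi_j(\tau)=(1-\tau)\xi_j$. This settles the constraints $\pm\xi_j-1\le0$. For the remaining coordinates there are four cases. Dots denote derivatives at $\tau=0$.

**Case 1:** $\xi_2>\xi_1$ and $\sigma=1$. Keep $\sigma$ fixed and move $(\xi_1,\xi_2)$ in the direction $(3,2)$. Then $\dot F=-1$, $\dot g_1=-1$, and $\dot g_3=-2$. Moreover, $\xi_1<4\xi_2-3\xi_1\le1+C\varepsilon$, so $g_2\le-\frac14$.

**Case 2:** $\xi_2=\xi_1\le0$ and $\sigma=1$. Keep $\sigma$ fixed and move in the direction $(1,1)$. Then $\dot F=\dot g_3=-1$, while $g_1,g_2\le-1$.

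**Case 3:** $\xi_1>0$, $\xi_2=\sigma\xi_1$, and $0<\sigma\le1$. Take

$$
\xi_1(\tau)=(1-\tau)\xi_1,\qquad\sigma(\tau)=\sigma-\tau,\qquad\xi_2(\tau)=\sigma(\tau)\xi_1(\tau).
$$

Since $\xi_1\le2+C\varepsilon$, we have $\dot F=(1+2\sigma)\xi_1-7\le-\frac14$. Also $g_3\le-1$. If $\xi_1\le\frac34$, then $g_1\le\xi_1-1\le-\frac14$ and $g_2\le-1$. If $\xi_1>\frac34$, then $\dot g_1=-(1+4\sigma)\xi_1$ and $\dot g_2=-\xi_1$ are both less than $-\frac14$.

**Case 4:** $\xi_1>0$ and $\xi_2=\sigma=0$. Keep $\sigma$ fixed and move in the direction $(-1,0)$. Then $\dot F=\dot g_2=-1$, while $g_1,g_3\le-1$.

These cases cover $\mathcal M$, and (∗) holds in each of them. ∎

The follower's reaction is unique in all these instances, so the conclusion also holds for a pessimistic leader. Together with Theorem 2.3(i) and Fubini's theorem, we obtain the exact threshold.

**Corollary 4.3.** *If $p=1$, the feasible affine instances without a solution form a null set, for all $q,m,\ell$ and $B$. If $p\ge2$, they contain a non-empty open set for every $q\ge1$, with $m=q+2$, $\ell=2p-1$, and $B=[-3,3]^{p+q}$.*

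### 4.3. The Example of Daniilidis, Salas, Schmidt, and Svensson

We regard the four bounds on $x$ in (2) as the entries of $G$. They are therefore perturbed too, and may become coupling constraints.

**Theorem 4.4.** *Problem (2) is completely irreparable.*

*Proof.* Use as variables the slacks $s$ of the perturbed versions of $y_1\ge0$ and $y_2\le1$. Nominally, $s=(y_1,1-y_2)$. The follower maximizes $\kappa^\top s$ subject to $s\ge0$, two perturbed upper bounds $s_i\le1$, and $u^\top s\le w$. Up to $O(\varepsilon)$,

$$
\kappa=(1,0),\qquad u=(x_1,x_2),\qquad w=x_2-1 .
$$

Every feasible leader decision lies in $R:=[-1.1,1.1]\times[0.4,1.6]$. On $R$ we have $u_1<4u_2$ and $\kappa_2<\kappa_1/4$.

**Claim:** *For $x\in R$, a point $s$ with $0\le s_1<0.9$ is optimal for the follower if and only if $s_2=0$, $u_1>0$, and $u_1s_1=w$.*

Let $s$ be optimal. The upper bound on $s_1$ is inactive. If $s_2>0$, then $(\frac14,-1)$ is a feasible direction of improvement, so $s_2=0$. Now both upper bounds are inactive, and the improving direction $(1,0)$ must be blocked by the last constraint. This means that $u_1>0$ and $u_1s_1=w$.

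Conversely, under these conditions $s$ is feasible, and every feasible $s'$ satisfies

$$
s_1'-s_1\le-\frac{u_2}{u_1}s_2'\le-\frac14s_2' .
$$

Hence $\kappa^\top(s'-s)\le(\kappa_2-\kappa_1/4)s_2'\le0$. This proves the claim.

As in Lemma 4.1, we use $\xi:=(u_1(x),w(x))$ and $\sigma:=s_1$ as coordinates. The pairs described by the claim are the points $\Psi(\xi,\sigma)$ with $x\in R$ and

$$
\xi_1>0,\qquad\xi_2=\sigma\xi_1,\qquad0\le\sigma<0.9,
$$

where $\Psi(\xi,\sigma)=(\xi_1,1+\xi_2,\sigma,1)+O(\varepsilon)$. In these coordinates, the leader's objective is

$$
1+\xi_1+\xi_2+4\sigma+O(\varepsilon).
$$

The choice $\xi=(\frac12,0)$, $\sigma=0$ is feasible and has value at most $\frac32+C\varepsilon$. Feasible points with $s_1\ge0.9$ have value at least $3.1-C\varepsilon$.

A solution would therefore have the form $\Psi(\xi,\sigma)$ with $0<\xi_1\le\frac12+C\varepsilon$ and $\sigma\le\frac18+C\varepsilon$. At such a point no leader constraint is active. Decrease $\xi_1$ slightly, keeping $\sigma$ fixed and $\xi_2=\sigma\xi_1$. This preserves feasibility and decreases the objective at a rate of at least $1-C\varepsilon>0$. So no solution exists. ∎

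## 5. Irreparable Problems in Counterfactual Explanations

Let $x^0$ be the present parameter of a linear program, let $X\subseteq X_0$ be the set of admissible parameters, and let $\Theta\subseteq\mathbb R^q$ be a set of desired outcomes. A closest weak counterfactual explanation, in the sense of Kurtz et al. (2026), solves

$$
\min_x\ \{|x-x^0|^2:\ x\in X,\ S(x)\cap\Theta\ne\emptyset\}. \tag{7}
$$

Kurtz et al. observe that the minimum need not be attained. Daniilidis et al. (2026, Theorem 5.2) give an example with a linear objective in which this persists under their restricted perturbations. Both of our main results carry over to the distance objective.

**Theorem 5.1.** *Let $X$ and $\Theta$ be semi-algebraic, and let $A,b,e$ be polynomial. For almost every $x^0$ and almost every constant shift of $(A,b,e)$, the following holds. If (7) is feasible, then either all sufficiently small Lipschitz perturbations of its objective and of $(A,b,e)$ have a solution, or all of them are feasible and have no solution.*

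*Proof.* Apply Proposition 3.2 with $z=x$, $f_0(x)=|x|^2$, $c=-2x^0$, and

$$
\Gamma=\{(x,A,b,e):x\in X,\ S(A,b,e)\cap\Theta\neq\emptyset\}.\qquad∎
$$

The second alternative occurs, even if the constraints defining $X$ and $\Theta$ are perturbed as well.

**Theorem 5.2.** *Let $p\ge2$ and $q\ge1$. In (6), replace the objective by $|x-x^0|^2$ with $x^0=(-\frac14,0,\dots,0)$, and add the leader constraint $y_1\le\frac12$. Then every sufficiently close instance is feasible and has no local solution.*

Here $x^0$ is admissible and its optimal response has $y_1=1$, so an explanation is indeed required.

*Proof.* We argue as for Theorem 4.2. The point $\Psi(\xi,\sigma)$ with $\xi=(1,0,\dots,0)$ and $\sigma=0$ is feasible. Every feasible point has $\sigma\le\frac12+C\varepsilon$, and hence $\xi_1>0$ and $\xi_2=\sigma\xi_1$. Consider the curve

$$
\xi_1(\tau)=\xi_1-\tau,\quad\sigma(\tau)=(1-\tau)\sigma,\quad\xi_2(\tau)=\sigma(\tau)\xi_1(\tau),\quad\xi_j(\tau)=(1-\tau)\xi_j\ \ (j\ge3).
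$$

Since $\xi_2\ge0$ and $\dot\xi_2\le0$, the nominal objective has derivative at most $-2(\xi_1+\frac14)\le-\frac12$. Moreover, $g_1,g_3\le-1$ and $\dot g_2=-1$. The new nominal constraint $\sigma-\frac12$ has value at most $-\frac14$ if $\sigma\le\frac14$, and derivative $-\sigma<-\frac14$ otherwise. Thus (∗) holds. ∎

## 6. Conclusion

For polynomial data in general position, a feasible problem of the form (1) either has a solution that no small Lipschitz perturbation can remove, in the sense that all nearby problems remain solvable, or lacks a solution and cannot be repaired. The closed relaxation tells the two cases apart. The second case occurs on an open set of affine problems as soon as the leader has two variables. It never occurs for a scalar leader, and it disappears if the Lipschitz norm is weakened to a Hölder norm.

Our perturbations keep the follower's problem linear in $y$, and Theorem 3.1 says nothing about data in the exceptional set. A characterization of complete irreparability for such degenerate data, and explicit formulas for the largest tolerance, remain open.
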